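# Optimal rates of approach to the efficient normal limit in partially linear quasi-likelihood models

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how fast an estimator of $\beta$ in the model $E(y|x,z)=F(x^{\mathsf T}\beta+\psi(z))$, $z\in[0,1]^p$, can approach its efficient normal limit. The function $\psi$ has Hölder smoothness $s$, the least favorable direction has smoothness $t\in[0,s]$, and $s+t>p/2$. We assume smooth link and variance functions, a bounded nondegenerate design, and nondegenerate sub-exponential errors. If the variance function is correct, the tail probabilities of a jackknifed spline estimator beyond one standard deviation exceed those of the efficient normal law by $O(n^{-\min(\kappa,1/2)})$, where
$$\kappa=\max\left\{\frac{2s+2t-p}{2s+2t+2p},\ \frac{2s-p}{2s+p}\right\}.$$
For exponential family responses and $\kappa<1/2$, this order is minimax among all estimators. If $s+t>p$, Wald confidence bounds attain coverage error $O(n^{-1/2})$, even with a misspecified variance function. For exponential family responses and $s+t<p$, no efficient confidence bound is uniformly that accurate. The number of knots is chosen according to $s$, $t$ and the criterion.

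**Keywords** Berry–Esseen bound · Jackknife · Minimax lower bound · Quasi-likelihood model · Semiparametric efficiency

## 1 Introduction

Quasi-likelihood (Wedderburn 1974) fits a regression from a mean function and a working variance function alone. In its partially linear version, some covariates enter through a coefficient $\beta$ and the others through an unknown function $\psi$. Inference on $\beta$ rests on a normal limit. In regular parametric problems the error of such a limit is $O(n^{-1/2})$. It is natural to ask how much of this accuracy survives the estimation of $\psi$.

Asymptotic normality has been proved for kernel estimators (Severini and Staniswalis 1994), penalized estimators (Mammen and van de Geer 1997), regression splines (Wang et al. 2011; Cheng et al. 2014) and cross-fitted estimators (Young and Shah 2024). Our starting point is Theorem 3 of Lu (2017). It states that the spline estimator of $\beta$ is asymptotically normal under any working variance, and efficient under the correct one. There $z$ is scalar, $\psi$ has a Lipschitz third derivative, and the proof uses the same smoothness for the least favorable direction. No error bound is given. Zhang et al. (2026b) reduce the bias of the spline estimator for exponential family responses and twice differentiable $\psi$. For the linear link and related functionals, the smoothness needed for a first-order limit is well understood (Donald and Newey 1994; Robins et al. 2009; Liu et al. 2017; Cattaneo et al. 2018). Zhang et al. (2026a) extend the higher-order estimators of that literature to implicitly defined parameters.

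Finer approximations are available in simpler models. For the linear link, Linton (1995) gives second-order expansions, Härdle et al. (2000) give Berry–Esseen bounds, and Golubev and Härdle (2000) study second-order minimax risk. Robinson (1995), Nishiyama and Robinson (2000) and Cattaneo et al. (2024) obtain Berry–Esseen bounds or Edgeworth expansions for kernel estimators of average derivatives. Their errors split into a bias, a variance inflation and a skewness term, as ours do. For the quasi-likelihood model, we know of no earlier result that determines the best order of the distributional error among all estimators.

We determine this order for the *tail excess*, the largest amount by which a tail probability beyond one standard deviation exceeds its value under the efficient normal law. We also study the coverage error of confidence bounds. Let $s$ and $t\le s$ be the smoothness of $\psi$ and of the least favorable direction, and let $p$ be the dimension of $z$. Under the conditions of Sect. 3.1, the results give three thresholds.

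| Uniform accuracy | Attained when | Impossible when |
|---|---|---|
| Tail excess $o(1)$ | $s+t>p/2$ | $s+t\le p/2$ |
| Coverage error $O(n^{-1/2})$ for an efficient bound | $s+t>p$ | $p/2<s+t<p$ |
| Tail excess $O(n^{-1/2})$ | $s+t\ge2p$ or $s\ge3p/2$ | otherwise |

The table assumes a correct variance function, and its last column assumes exponential family responses. The first threshold is familiar from the work cited above. Our contribution is the other two, together with the optimal exponents below them. In particular, for scalar $z$ and $s=t=1$, our estimator has the limit found by Lu (2017) with a Berry–Esseen bound of order $n^{-1/2}$, whether or not the variance function is correct.

The estimator combines known devices. We fit separate polynomials on small cells and treat their coefficients as incidental parameters, as Cui et al. (2014) do with local constants in the linear model. We remove the resulting bias by the split-panel jackknife of Dhaene and Jochmans (2015).

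Section 2 defines the estimator. Section 3 gives the error bounds and their optimality, Sect. 4 treats standard errors and coverage, and Sect. 5 contains the proofs.

## 2 Jackknifed spline quasi-likelihood estimation

### 2.1 Models

We observe $n$ independent copies of $(y,x,z)\in\mathbb R\times\mathbb R^d\times[0,1]^p$ with law $P$, where
$$E(y|x,z)=F(\theta_0),\qquad \theta_0=x^{\mathsf T}\beta_0+\psi_0(z).\tag{1}$$
The function $F$ and a working variance function $V$ are given. Define
$$g(\theta,y)=\frac{\{y-F(\theta)\}F'(\theta)}{V(F(\theta))},\qquad q(\theta,y)=\int_0^\theta g(v,y)\,dv,\qquad \lambda(\theta)=\frac{F'(\theta)^2}{V(F(\theta))}.$$
Up to a dispersion factor and a term free of $\theta$, the function $q$ is the quasi-likelihood of one observation.

Divide $[0,1]^p$ into $K$ congruent cubes, called cells. Let $b(z)$ be the vector of monomials of degree less than $s$, in the coordinates that map the cell containing $z$ onto $[0,1]^p$. On each cell we approximate $\psi_0$ by a polynomial $b(z)^{\mathsf T}\gamma$. For $p=1$ these are splines whose knots have full multiplicity.

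### 2.2 Computation of the estimates

Fix an integer $J\ge1$, and let $w_0,\dots,w_J$ solve the Vandermonde system
$$\sum_{j=0}^Jw_j=1,\qquad \sum_{j=0}^Jw_j2^{jl}=0,\quad l=1,\dots,J.\tag{2}$$
The constant $M$ below is the bound in Sect. 3.1.

*Step 1* Let $N_k$ be the number of observations in cell $k$, rounded down to a multiple of $2^J$. Keep the first $N_k$ of them in the order of the sample index. For $j=0,\dots,J$, let $\mathcal G_{kj}$ be their partition into $2^j$ consecutive groups of equal size.

*Step 2* Fit a separate polynomial in each group, and form
$$Q_k(\beta)=\sum_{j=0}^Jw_j\sum_{G\in\mathcal G_{kj}}\ \max_{|\gamma|\le M+1}\ \sum_{i\in G}q\big(x_i^{\mathsf T}\beta+b(z_i)^{\mathsf T}\gamma,\,y_i\big).$$

*Step 3* Let $\hat\beta$ be a measurable maximizer of $\sum_kQ_k(\beta)$ over $|\beta|\le M+1$.

### 2.3 Knot selection

For a fixed $\nu\in(0,1/2]$ we take
$$K=\lceil n^{(1-\nu)/p}\rceil^p,\qquad J=\lceil1/\nu\rceil-1.$$
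The average cell size $m=n/K$ then satisfies $m\asymp n^\nu$ and $m\le n^{1/2}\le K$. Theorems 2 and 4 specify $\nu$. When $\nu=1/2$ there are about $n^{1/2}$ cells, and $(w_0,w_1)=(2,-1)$.

## 3 Asymptotic properties of the estimators

### 3.1 Assumptions

Write $|\cdot|$ for the Euclidean norm and $v^{\otimes2}=vv^{\mathsf T}$. Put $\lambda_0=\lambda(\theta_0)$ and
$$h(z)=\frac{E(\lambda_0x|z)}{E(\lambda_0|z)},\qquad A=E\{\lambda_0(x-h)^{\otimes2}\}.$$
For $s>0$, let $\mathcal C^s(M)$ consist of the functions on $[0,1]^p$ whose partial derivatives of order at most $\lceil s\rceil-1$ are bounded by $M$, those of the highest order being Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $M$. Let $\mathcal C^0(M)$ consist of all measurable functions bounded by $M$. Fix $M>1$, $s>0$ and $0\le t\le s$.

- **C1.** $F$ is infinitely differentiable on $\mathbb R$ with $F'>0$, and $V$ is positive and infinitely differentiable on $F(\mathbb R)$.
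- **C2.** $|x|\le M$, $|\beta_0|\le M$, and $z$ has a density between $1/M$ and $M$.
- **C3.** $E\{\exp(|y-F(\theta_0)|/M)\,|\,x,z\}\le M$ and $\operatorname{Var}(y|x,z)\ge1/M$.
- **C4.** The eigenvalues of $A$ are at least $1/M$.
- **C5.** $\psi_0\in\mathcal C^s(M)$, and each component of $h$ belongs to $\mathcal C^t(M)$.

Condition C1 is assumed throughout. Let $\mathcal P$ be the set of laws satisfying (1) and C2–C5. Let $\mathcal P_0\subset\mathcal P$ contain those with a correct variance function, that is, $\operatorname{Var}(y|x,z)=\sigma^2V(F(\theta_0))$ for some $\sigma^2>0$. The lower bounds use one more condition.

- **C6.** There is a natural exponential family $dG_\vartheta=\exp\{\vartheta y-\Psi(\vartheta)\}\,dG_0$, indexed by an open interval containing zero, whose means lie in $F(\mathbb R)$ and satisfy $\Psi''=V(\Psi')$.

Under C6, let $\mathcal P_1\subset\mathcal P_0$ contain the laws whose conditional response distributions belong to this family. Normal, Bernoulli, Poisson and gamma regression are covered, with any link satisfying C1.

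**Remark 1** Neither the density of $z$ nor the true conditional variance has to be continuous. When $t=0$, condition C5 does not restrict $h$. On the other hand, we use more derivatives of the known functions $F$ and $V$ than Lu (2017), and we impose explicit bounds on $x$, the density of $z$ and the conditional variance.

### 3.2 Efficient score and measures of accuracy

Define
$$\ell=(x-h)\,g(\theta_0,y),\qquad B=E\ell^{\otimes2},\qquad \Omega=A^{-1}BA^{-1}.$$
The matrix $\Omega$ is the limiting covariance in Theorem 3 of Lu (2017). On $\mathcal P_0$, the efficient score is $\ell/\sigma^2$, and $\Omega=\sigma^2A^{-1}$ is the inverse of the information bound (Lu 2017, Theorem 1).

For an estimator $\tilde\beta$ and $a\ne0$, let $T_a=n^{1/2}a^{\mathsf T}(\tilde\beta-\beta_0)/(a^{\mathsf T}\Omega a)^{1/2}$. With $\Phi$ the standard normal distribution function, the Kolmogorov error and the tail excess are
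$$\Delta_n(\tilde\beta,P)=\sup_{a\ne0}\sup_{u\in\mathbb R}|P(T_a\le u)-\Phi(u)|,\qquad
\Delta_n^+(\tilde\beta,P)=\sup_{a\ne0}\sup_{u\ge1}\{P(T_a\ge u)-\Phi(-u)\}.$$
Both tails enter $\Delta_n^+$, because $a$ may change sign. We have $0\le\Delta_n^+\le\Delta_n$. The tail excess does not penalize an estimator for being more concentrated than the normal law.

### 3.3 Asymptotic results

Constants $c,C>0$ do not depend on $n$, $P$ or $a$. Put
$$\tau_n=n^{1/2}K^{-(s+t)/p}.$$
If $s+t>p/2$, then $\tau_n\to0$ for every sufficiently small $\nu$.

**Theorem 1** (Asymptotic normality with error bounds)

(a) *If $\tau_n\to0$, then for each $P\in\mathcal P$,*
$$n^{1/2}(\hat\beta-\beta_0)=A^{-1}n^{-1/2}\sum_{i=1}^n\ell_i+o_p(1)\to N(0,\Omega)\quad\text{in distribution}.$$

(b) *For all $P\in\mathcal P$,*
$$\Delta_n(\hat\beta,P)\le C\,(n^{-\nu}+\tau_n+K^{-t/p}).$$
*For $P\in\mathcal P_0$, the last term may be replaced by $K^{-2t/p}$.*

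(c) *For all $P\in\mathcal P_0$,*
$$\Delta_n^+(\hat\beta,P)\le C\,\{n^{-\nu}+\min(\tau_n,\ nK^{-2s/p})\}.$$

Define
$$\kappa_1=\frac{2s+2t-p}{2s+2t+2p},\qquad \kappa_2=\frac{2s-p}{2s+p},\qquad \kappa=\max(\kappa_1,\kappa_2).$$
Then $\kappa=\kappa_1$ exactly when $4t\ge2s-p$. Also, $\kappa\ge1/2$ exactly when $s+t\ge2p$ or $s\ge3p/2$.

**Theorem 2** (Optimal rate)

(a) *Let $s+t>p/2$ and $\nu=\min(\kappa,1/2)$. Then $\sup_{\mathcal P_0}\Delta_n^+(\hat\beta,P)\le Cn^{-\nu}$. The same bound holds for $\sup_{\mathcal P_0}\Delta_n(\hat\beta,P)$ if $4t\ge2s-p$, and for $\sup_{\mathcal P}\Delta_n(\hat\beta,P)$ if $t=s$.*

(b) *Suppose that C6 holds, $M$ is sufficiently large and $\kappa<1/2$. Then, for all large $n$,*
$$\inf_{\tilde\beta}\ \sup_{P\in\mathcal P_1}\Delta_n^+(\tilde\beta,P)\ge c\,n^{-\max(\kappa,0)},$$
*where the infimum is over all estimators.*

Thus, in the setting of (b), the minimax tail excess has exact order $n^{-\kappa}$ when $0<\kappa<1/2$. If also $4t\ge2s-p$, so does the minimax Kolmogorov error.

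**Remark 2** The second exponent has a simple origin. If the spline approximation of $h$ has error $\varrho$, the standardized bias is at most of order $n^{1/2}K^{-s/p}\varrho$, up to smaller terms. The same error lowers the variance by an amount of order $\varrho^2$. Their net effect on a tail probability is $O(nK^{-2s/p})$, however rough $h$ is. Balancing this against the variance inflation $K/n$ gives $\kappa_2$.

## 4 Estimation of standard error

Let $U_k(\beta)=\nabla Q_k(\beta)$, and define
$$H(\beta)=-\frac1n\sum_k\nabla U_k(\beta),\qquad B_n(\beta)=\frac1n\sum_kU_k(\beta)^{\otimes2},\qquad \hat\Omega=H(\hat\beta)^{-1}B_n(\hat\beta)H(\hat\beta)^{-1}.$$
Take $\hat\Omega$ to be the identity if this expression is undefined or singular. This is the sandwich estimator of Liang and Zeger (1986), with cells as clusters. It captures the variance inflation, so the term $n^{-\nu}$ disappears from the error. Cattaneo et al. (2024) found an analogous gain for average derivatives.

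**Theorem 3** (Variance estimation) *For every fixed $u\in\mathbb R$, uniformly in $P\in\mathcal P$ and $a\ne0$,*
$$\left|P\left\{\frac{n^{1/2}a^{\mathsf T}(\hat\beta-\beta_0)}{(a^{\mathsf T}\hat\Omega a)^{1/2}}\le u\right\}-\Phi(u)\right|\le C_u\,(n^{-1/2}+\tau_n).$$
*If $\tau_n\to0$, then $\hat\Omega\to\Omega$ in probability for each $P\in\mathcal P$.*

Fix $\alpha\in(0,1)$ and let $u_\alpha=\Phi^{-1}(1-\alpha)$. A lower confidence bound $\underline\beta$ for the first coordinate $\beta_{01}$ has *coverage error* $\sup_P|P(\underline\beta\le\beta_{01})-(1-\alpha)|$ over a class of laws. We call it *efficient* over a subclass of $\mathcal P_0$ if
$$\liminf_{n\to\infty}\ \inf_P\ P\{\underline\beta>\beta_{01}-v(\Omega_{11}/n)^{1/2}\}\ge\Phi(v-u_\alpha)\quad\text{for every }v>0.$$
This says that the associated test has the efficient local power. The Wald bound is $\hat\beta_1-u_\alpha(\hat\Omega_{11}/n)^{1/2}$.

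**Theorem 4** (Optimal coverage)

(a) *If $s+t>p$ and $\nu=\min\{1/2,\,1-p/(s+t)\}$, the Wald bound has coverage error $O(n^{-1/2})$ over $\mathcal P$. If $p/2<s+t\le p$ and $0<\nu<(s+t)/p-1/2$, its coverage error over $\mathcal P$ is $O(n^{1/2-(s+t)/p+\nu})$. In both cases it is efficient over $\mathcal P_0$.*

(b) *Suppose that C6 holds, $M$ is sufficiently large and $p/2<s+t<p$. Every bound that is efficient over $\mathcal P_1$ has coverage error at least $c\,n^{1/2-(s+t)/p}$ over $\mathcal P_1$, for all large $n$.*

**Remark 3** Since $\nu$ can be arbitrarily small, the exponent in (b) is sharp. We do not decide whether coverage error $O(n^{-1/2})$ is attainable at $s+t=p$. Nor do we determine the optimal Kolmogorov error for $4t<2s-p$, or treat a data-driven choice of $\nu$.

## 5 Proofs of asymptotic results

### 5.1 Notations and technical lemmas

We may take $n$ large, since the upper bounds otherwise hold by enlarging $C$. Put $\delta=K^{-s/p}$. Because $t\le s$,
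$$\delta\le n^{-1/2}+n^{1/2}\delta^2,\qquad n^{1/2}\delta^2\le\min(\tau_n,\,n\delta^2).\tag{3}$$
Let $\pi_k\asymp1/K$ be the probability of cell $k$, and let $P_k$ denote expectation given that $z$ lies in this cell. By C2, the eigenvalues of $P_kb^{\otimes2}$ lie in $[c,C]$. On cell $k$ define
$$h_K=P_k(\lambda_0xb^{\mathsf T})\{P_k(\lambda_0b^{\otimes2})\}^{-1}b,\qquad \ell_K=(x-h_K)g(\theta_0,y),$$
and put $A_{(k)}=P_k\{\lambda_0(x-h_K)^{\otimes2}\}$ and $B_{(k)}=P_k\ell_K^{\otimes2}$. Let
$$A_K=\sum_k\pi_kA_{(k)},\qquad B_K=\sum_k\pi_kB_{(k)},\qquad \Omega_K=A_K^{-1}B_KA_K^{-1}.$$

Since $E\{\lambda_0(x-h)|z\}=0$, the function $h_K$ is the $\lambda_0$-weighted projection of $h$ on the piecewise polynomials. Orthogonality and Taylor approximation give
$$\varrho(v)^2:=v^{\mathsf T}(A_K-A)v=E[\lambda_0\{v^{\mathsf T}(h-h_K)\}^2],\qquad P_k|h-h_K|^2\le CK^{-2t/p}.\tag{4}$$
By C3 and C4, the eigenvalues of $A$, $B$, $A_K$ and $B_K$ lie in $[c,C]$. On $\mathcal P_0$ we have $\sigma^2\asymp1$ and $\Omega_K=\sigma^2A_K^{-1}\preceq\Omega$.

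Take a ball containing $\{(\beta,\gamma):|\beta|,|\gamma|\le M+1\}$ in its interior. Let $\mathcal H$, with norm $\|\cdot\|$, be an $L_2$-Sobolev space on this ball whose order is so high that it embeds continuously in $C^{2J+6}$. An observation in cell $k$ defines the element $(\beta,\gamma)\mapsto q(x^{\mathsf T}\beta+b^{\mathsf T}\gamma,y)$ of $\mathcal H$, with norm at most $C(1+|y|)$. Write this element as $\bar q_k+X$, where $\bar q_k$ is its $P_k$-mean. By C3, every moment of $\|X\|$ is bounded. The mean $\bar X$ of $N$ independent copies therefore satisfies
$$E\|\bar X\|^r\le C_rN^{-r/2},\qquad r\ge2,\tag{5}$$
by the moment inequality for sums in a Hilbert space (Pinelis 1994).

For $f\in\mathcal H$, let $\Lambda(f,\beta)=\max_{|\gamma|\le M+1}f(\beta,\gamma)$. With $\bar X_G$ the mean over a group $G$,
$$Q_k(\beta)=\sum_jw_j\sum_{G\in\mathcal G_{kj}}|G|\,\Lambda(\bar q_k+\bar X_G,\beta).\tag{6}$$

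**Lemma 1** *There is a constant $\eta\in(0,1/4)$ such that the map $(f,\beta)\mapsto\Lambda(\bar q_k+f,\beta)$ and its Fréchet derivatives up to order $2J+4$ are bounded by $C$ on $\{\|f\|<2\eta,\ |\beta-\beta_0|<2\eta\}$. If $\varphi_k(f)=\partial_\beta\Lambda(\bar q_k+f,\beta_0)$, then for unit vectors $v$,*
$$|v^{\mathsf T}\varphi_k(0)|\le C\delta\big(P_k[\lambda_0\{v^{\mathsf T}(h-h_K)\}^2]\big)^{1/2}+C\delta^2,$$
$$P_k|\varphi_k'(0)X-\ell_K|^2\le C\delta^2,\qquad |\partial_\beta^2\Lambda(\bar q_k,\beta_0)+A_{(k)}|\le C\delta.$$

**Lemma 2** *Let $\varphi:\mathcal H\to\mathbb R$ have derivatives up to order $2J+2$ bounded by $C$. Group $N$ independent copies of $X$ as in Step 1, where $2^J$ divides $N$. Then*
$$\sum_jw_j\sum_G|G|\varphi(\bar X_G)=N\varphi(0)+L+R,\qquad L=\sum_{i=1}^N\varphi'(0)X_i,$$
*where $|ER|\le CN^{-J}$, $|E(LR)|\le C$, and $E|R|^r\le C_r$ for all $r\ge2$.*

**Lemma 3** *Let $(L_k,R_k,Y_k)$, $k\le K$, be independent triples with the following properties:*

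- *$L_k$ is a sum of $N_k\asymp m$ centered i.i.d. variables whose fourth moments are at most $C$;*
- *$ER_k=0$ and $ER_k^4\le C$;*
- *the vectors $Y_k$ satisfy $E|\sum_{k\in I}Y_k|^2\le C$ for every index set $I$.*

*Put $W=n^{-1/2}\sum_k(L_k+R_k)$ and $Y=\sum_kY_k$, and assume $\operatorname{Var}W\ge c$. Let $e\ge n^{-1/2}$. If $|T-W|\le e(1+|Y|)^2$ with probability at least $1-e$, then*
$$\sup_u\big|P(T\le u)-\Phi\{u/(\operatorname{Var}W)^{1/2}\}\big|\le Ce.$$

Let $P^*$, $E^*$ and $\operatorname{Var}^*$ be conditional on the cell labels of all observations. Given the labels, the groups are fixed and the observations are independent, with law $P_k$ in cell $k$.

Choose a smooth function $\chi$ equal to one on $[0,1]$ and zero on $[2,\infty)$. Multiply each summand in (6) by $\chi(\|\bar X_G\|^2/\eta^2)$. From now on, $U_k(\beta)$, $H(\beta)$ and $B_n(\beta)$ are computed from this truncated criterion, for $|\beta-\beta_0|\le\eta$. By Lemma 1, $U_k(\beta)$ and its first two derivatives are bounded by $CN_k$. Moreover, Lemma 2 applies to the entries of $U_k:=U_k(\beta_0)$ and $\nabla U_k(\beta_0)$, and to their linear combinations. Define
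$$S=n^{-1/2}\sum_kU_k,\qquad \bar H=E^*H(\beta_0),\qquad \bar B=\operatorname{Var}^*S,\qquad \bar\Omega=\bar H^{-1}\bar B\bar H^{-1},$$
and $D=B_n(\beta_0)-E^*B_n(\beta_0)$. Let $Y$ collect the entries of
$$S-E^*S,\qquad n^{1/2}\{H(\beta_0)-\bar H\},\qquad K^{1/2}D,\qquad \nabla B_n(\beta_0).$$
It is a sum $\sum_kY_k$ of conditionally independent cell contributions.

**Lemma 4** *Suppose $\tau_n\le1$. There are an event $\mathcal L$ and a variable $\xi\ge0$, both determined by the labels, such that $P(\mathcal L^c)\le C/n$ and $E\xi\le C(m^{-1}+\delta)$. On $\mathcal L$ we have $N_k\asymp m$ and the following.*

(i) *The eigenvalues of $\bar H$ and $\bar B$ lie in $[c,C]$, and $|\bar H-A_K|+|\bar B-B_K|\le\xi$.*

(ii) *$|E^*U_k|\le Cmn^{-1/2}$ and $|E^*S|\le C(\tau_n+n^{-1/2})$. For every vector $v$,*
$$|v^{\mathsf T}E^*S|\le Cn^{1/2}\delta\varrho(v)+C|v|(n^{1/2}\delta^2+n^{-1/2}).$$

(iii) *$E^*|\sum_{k\in I}Y_k|^4\le C$ for every index set $I$.*

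(iv) *With conditional probability at least $1-C/n$, the truncation has no effect, $|\hat\beta-\beta_0|<\eta$, and*
$$n^{1/2}|\hat\beta-\beta_0|\le C(1+|Y|),\qquad |n^{1/2}(\hat\beta-\beta_0)-\bar H^{-1}S|\le Cn^{-1/2}(1+|Y|)^2.$$

**Remark 4** Lemma 2 is the usual jackknife calculation with uniform constants. For a sum of $K$ terms, the ordinary Berry–Esseen theorem gives only $K^{-1/2}$. Lemma 3 obtains $n^{-1/2}$ because each cell contribution is itself nearly normal. Its treatment of the remainder follows the concentration approach of Chen and Shao (2007).

### 5.2 Proof of Lemma 1

All linear predictors lie in a fixed compact interval. On this interval,
$$E\{q(\theta_0,y)-q(\theta,y)|x,z\}=\int_{\theta_0}^{\theta}\frac{\{F(v)-F(\theta_0)\}F'(v)}{V(F(v))}\,dv\asymp(\theta-\theta_0)^2.\tag{7}$$
Let $\gamma_k$ be the coefficient vector of the Taylor polynomial of $\psi_0$ at the origin of cell $k$. Then $|\gamma_k|\le M+o(1)$, and $|\psi_0-b^{\mathsf T}\gamma_k|\le C\delta$ on the cell.

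Suppose $\|f\|<2\eta$ and $|\beta-\beta_0|<2\eta$. Comparison with $\gamma_k$ in (7) shows that every maximizer of $(\bar q_k+f)(\beta,\cdot)$ lies within $C(\eta^{1/2}+\delta)$ of $\gamma_k$. On the ball of twice this radius, the Hessian in $\gamma$ is $-P_k(\lambda_0b^{\otimes2})+O(\eta^{1/2}+\delta)$. For small $\eta$, the maximizer is therefore interior, and it is the only zero of $\partial_\gamma(\bar q_k+f)$ in that ball.

The map $(f,\beta,\gamma)\mapsto\partial_\gamma(\bar q_k+f)(\beta,\gamma)$ has bounded continuous derivatives up to order $2J+4$, by the choice of $\mathcal H$. Its derivative in $\gamma$ has a uniformly bounded inverse. The implicit function theorem and repeated differentiation give the first assertion.

Let $\gamma_k^*$ be the maximizer at $(f,\beta)=(0,\beta_0)$, and put $\theta^*=x^{\mathsf T}\beta_0+b^{\mathsf T}\gamma_k^*$. By (7), $|\gamma_k^*-\gamma_k|\le C\delta$. Thus $\theta^*-\theta_0$ is a function of $z$ bounded by $C\delta$. The first-order condition is $P_k\{b\,g(\theta^*,y)\}=0$, so
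$$\begin{aligned}\varphi_k(0)&=P_k\{x\,g(\theta^*,y)\}=P_k\{(x-h_K)g(\theta^*,y)\}\\&=P_k\{\lambda_0(x-h_K)(\theta_0-\theta^*)\}+O(\delta^2)\\&=P_k\{\lambda_0(h-h_K)(\theta_0-\theta^*)\}+O(\delta^2).\end{aligned}$$
The Cauchy–Schwarz inequality gives the bound for $\varphi_k(0)$.

Write $\bar q=\bar q_k$, and use subscripts for derivatives at $(\beta_0,\gamma_k^*)$. Implicit differentiation gives
$$\varphi_k'(0)f=f_\beta-\bar q_{\beta\gamma}\bar q_{\gamma\gamma}^{-1}f_\gamma,\qquad \partial_\beta^2\Lambda(\bar q,\beta_0)=\bar q_{\beta\beta}-\bar q_{\beta\gamma}\bar q_{\gamma\gamma}^{-1}\bar q_{\gamma\beta}.$$
Up to $O(\delta)$, the blocks of the Hessian of $-\bar q$ are $P_k(\lambda_0x^{\otimes2})$, $P_k(\lambda_0xb^{\mathsf T})$ and $P_k(\lambda_0b^{\otimes2})$. Also $|g(\theta^*,y)-g(\theta_0,y)|\le C\delta(1+|y|)$ and $P_k\ell_K=0$. The two remaining bounds follow. □

### 5.3 Proof of Lemma 2

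Expand $\varphi(\bar X)$ at zero through order $2J+1$. By (5), the remainder has expectation $O(N^{-J-1})$. For $2\le r\le2J+1$,
$$E\varphi^{(r)}(0)[\bar X,\dots,\bar X]=N^{-r}\sum_{i_1,\dots,i_r}E\varphi^{(r)}(0)[X_{i_1},\dots,X_{i_r}].$$
A term vanishes if some index occurs exactly once. Each remaining pattern of coincidences has $l\le r/2$ distinct indices and occurs $N(N-1)\cdots(N-l+1)$ times. Consequently
$$E\varphi(\bar X)=\varphi(0)+\sum_{l=1}^Ja_lN^{-l}+O(N^{-J-1}),$$
where the $a_l$ are bounded and do not depend on $N$. Applying this to groups of size $2^{-j}N$ and using (2) gives $|ER|\le CN^{-J}$.

Since the weights sum to one,
$$R=\sum_jw_j\sum_G|G|\{\varphi(\bar X_G)-\varphi(0)-\varphi'(0)\bar X_G\}.$$
The expression in braces is $O(\|\bar X_G\|^2)$, so (5) bounds the moments of $R$. It also equals $\frac12\varphi''(0)[\bar X_G,\bar X_G]+O(\|\bar X_G\|^3)$. In the covariance of the quadratic part with $L$, only terms with three equal indices survive, and they contribute $O(1)$ to $E(LR)$. By the Cauchy–Schwarz inequality, the cubic part contributes $O(N\cdot N^{-3/2}\cdot N^{1/2})=O(1)$. □

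### 5.4 Proof of Lemma 3

For an index set $I$, let $W_I$ and $Y_I$ be the corresponding partial sums. We first show that, if $\sigma_I^2=\operatorname{Var}W_I\ge c$, then
$$\sup_u|P(W_I\le u)-\Phi(u/\sigma_I)|\le Cn^{-1/2}.\tag{8}$$
Let $\phi_k$ be the characteristic function of $Z_k=m^{-1/2}(L_k+R_k)$. That of $W_I$ is $\phi(v)=\prod_{k\in I}\phi_k(vK^{-1/2})$. The assumptions give $EZ_k^4\le C$ and $|EZ_k^3|\le Cm^{-1/2}$. For small $c_1$ and $|v|\le c_1K^{1/2}$, it follows that
$$|\log\phi(v)+\sigma_I^2v^2/2|\le C(n^{-1/2}|v|^3+K^{-1}v^4)\le\sigma_I^2v^2/4.$$
Since $K\ge n^{1/2}$, in this range we have
$$|\phi(v)-\exp(-\sigma_I^2v^2/2)|\le Cn^{-1/2}(|v|^3+v^4)\exp(-\sigma_I^2v^2/4).$$

The variances of the $Z_k$ are bounded, $\sigma_I^2\ge c$, and $m\to\infty$. Hence at least $cK$ indices in $I$ satisfy $\operatorname{Var}L_k\ge cm$. For such an index, expand the characteristic function of one summand of $L_k$. If $c_2$ is small and $c_1\le|w|\le c_2m^{1/2}$, this gives
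$$|\phi_k(w)|\le\exp(-cw^2)+|w|m^{-1/2}E|R_k|\le\exp(-cc_1^2)+Cc_2<1.$$
Thus $|\phi(v)|\le\exp(-cK)$ for $c_1K^{1/2}\le|v|\le c_2n^{1/2}$. Esseen's inequality (Feller 1971, Sect. XVI.3) bounds the left side of (8) by
$$\frac1\pi\int_{|v|\le c_2n^{1/2}}\frac{|\phi(v)-\exp(-\sigma_I^2v^2/2)|}{|v|}\,dv+Cn^{-1/2}.$$
The estimates on the two ranges prove (8).

Each cell contributes at most $C/K$ to $\operatorname{Var}W$. We can therefore split the indices into sets $I$ and $I'$ that each carry at least a third of the variance. If $|Y_I|\ge|Y_{I'}|$, then $|Y|\le2|Y_I|$. Condition on the cells in $I$ and apply (8) to $W_{I'}$. This yields
$$P\{|W-u|\le e(1+|Y|)^2,\ |Y_I|\ge|Y_{I'}|\}\le Ce\,E(1+2|Y_I|)^2+Cn^{-1/2}\le Ce.$$
The same bound holds with $I$ and $I'$ exchanged. Hence the events $\{T\le u\}$ and $\{W\le u\}$ differ with probability at most $Ce$. Applying (8) to $W$ completes the proof. □

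### 5.5 Proof of Lemma 4

Let $\eta_1\in(0,\eta)$ be a small constant, chosen below. Let $\mathcal L$ be the event that $|N_k/(n\pi_k)-1|\le\eta_1$ for every $k$. Binomial tail bounds give $P(\mathcal L^c)\le2K\exp(-cm)\le C/n$.

(i) On $\mathcal L$, Lemmas 1 and 2 give
$$-E^*\nabla U_k(\beta_0)=N_kA_{(k)}+O(1+m\delta),\qquad \operatorname{Var}^*U_k=N_kB_{(k)}+O(1+m\delta).$$
These imply the eigenvalue bounds, and we may take
$$\xi=C(m^{-1}+\delta)+\Big|\sum_k\frac{N_k}{n}A_{(k)}-A_K\Big|+\Big|\sum_k\frac{N_k}{n}B_{(k)}-B_K\Big|.$$
Without the rounding in Step 1, each of these two sums is an average of $n$ bounded i.i.d. matrices, with mean $A_K$ or $B_K$. Rounding changes it by $O(K/n)$. Since $m\le n^{1/2}$, we obtain $E\xi\le C(m^{-1}+\delta)$.

(ii) The choice of $J$ ensures $m^{-J-1}\le C/n$. Lemma 2 then gives $E^*U_k=N_k\varphi_k(0)+O(m/n)$. All three bounds follow from Lemma 1, (3), (4) and the Cauchy–Schwarz inequality over cells.

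(iii) By Lemma 2, the centered entries of $U_k$ and $\nabla U_k(\beta_0)$ have conditional $L_r$-norms $O(m^{1/2})$ for every $r$. Also $|E^*U_k|\le C$ and $|\nabla U_k(\beta_0)|\le Cm$. The first three blocks of $Y_k$ are thus centered, with $L_4$-norm $O(K^{-1/2})$. The last block is built from products of an entry of $U_k$ and an entry of $\nabla U_k(\beta_0)$, divided by $n$. Its mean is $O(m/n)=O(1/K)$, and its $L_4$-norm is $O(m^{3/2}/n)=O(K^{-1/2})$. Independence gives (iii).

(iv) Let $\mathcal E$ be the event that $\|\bar X_G\|\le\eta_1$ for all groups. By (5) with $r$ large, $P^*(\mathcal E^c)\le CKm^{-r/2}\le C/n$. On $\mathcal E$ the truncation has no effect, and uniformly in $|\beta|\le M+1$,
$$\sum_kQ_k(\beta)=\sum_kN_k\Lambda(\bar q_k,\beta)+O(n\eta_1).$$
By (7) and the weighted orthogonality of $x-h$ to functions of $z$,
$$\Lambda(\bar q_k,\beta_0)-\Lambda(\bar q_k,\beta)\ge cP_k[\lambda_0\{(x-h)^{\mathsf T}(\beta-\beta_0)\}^2]-C\delta^2.$$
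Summing over cells and using C4 gives $|\hat\beta-\beta_0|^2\le C(\eta_1+\delta^2)$. On $\mathcal E$, Lemma 1 also gives
$$H(\beta)=A_K+O(\eta_1+\delta+|\beta-\beta_0|),\qquad |\beta-\beta_0|\le\eta.$$
The constants in these two bounds do not depend on $\eta_1$.

Choose $\eta_1$ so small that $|\hat\beta-\beta_0|<\eta$ and $H(\beta)\succeq A/2$ on the segment from $\beta_0$ to $\hat\beta$. Then $\sum_kU_k(\hat\beta)=0$, and so $n^{1/2}|\hat\beta-\beta_0|\le C|S|\le C(1+|Y|)$. Finally,
$$0=S-H(\beta_0)n^{1/2}(\hat\beta-\beta_0)+O(n^{1/2}|\hat\beta-\beta_0|^2),$$
and $|H(\beta_0)-\bar H|\le n^{-1/2}|Y|$. This proves (iv). □

### 5.6 Proof of Theorem 1

Since $\tau_n\le n^{1/2}\delta$, the bounds in (b) and (c) are trivial when $\tau_n>1$. Assume $\tau_n\le1$ and work on $\mathcal L$.

For $|a|=1$, put $a_K=A_K^{-1}a$ and $\sigma_K^2=a^{\mathsf T}\Omega_Ka$. By Lemmas 2 and 4, we can apply Lemma 3 conditionally, with
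$$W=a^{\mathsf T}\bar H^{-1}(S-E^*S),\qquad T=n^{1/2}a^{\mathsf T}(\hat\beta-\beta_0)-a^{\mathsf T}\bar H^{-1}E^*S,\qquad e=Cn^{-1/2}.$$
Normal distribution functions are uniformly Lipschitz in their mean and variance when the variance lies in $[c,C]$. Lemma 4(i) and the bound $|E^*S|\le C$ therefore give
$$\sup_u\left|P^*\{n^{1/2}a^{\mathsf T}(\hat\beta-\beta_0)\le u\}-\Phi\Big(\frac{u-a_K^{\mathsf T}E^*S}{\sigma_K}\Big)\right|\le C(n^{-1/2}+\xi).\tag{9}$$

(a) Lemmas 1, 2 and 4 show that
$$S=n^{-1/2}\sum_{i=1}^n\ell_{K,i}+O_p(\tau_n+\delta+m^{-1/2}).$$
The discarded observations, of which there are at most $2^JK$, are included in the last error term. For fixed $P$ we have $E|h-h_K|^2\to0$, even when $t=0$, because continuous functions are dense in $L_2$. Hence $E|\ell_K-\ell|^2\to0$, $A_K\to A$ and $\Omega_K\to\Omega$. Lemma 4(iv) gives the expansion.

(b) By (4), $|\Omega_K-\Omega|\le CK^{-t/p}$. On $\mathcal P_0$, we have $|\Omega_K-\Omega|=\sigma^2|A_K^{-1}-A^{-1}|\le CK^{-2t/p}$. Insert these bounds and Lemma 4(ii) in (9), average over the labels, and use (3).

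(c) Let $\sigma_0^2=a^{\mathsf T}\Omega a$ and $\varrho=\varrho(a_K)\le CK^{-t/p}$. The identity
$$A^{-1}-A_K^{-1}=A_K^{-1}(A_K-A)A_K^{-1}+(A^{-1}-A_K^{-1})A(A^{-1}-A_K^{-1})$$
gives $\sigma_0^2-\sigma_K^2\ge\sigma^2\varrho^2$ on $\mathcal P_0$. Thus $\sigma_0/\sigma_K\ge1+c\varrho^2$. For $u\ge1$, Lemma 4(ii) yields
$$\frac{u\sigma_0-a_K^{\mathsf T}E^*S}{\sigma_K}\ge u-(Cn^{1/2}\delta\varrho-c\varrho^2)-C(n^{1/2}\delta^2+n^{-1/2}).$$
The first expression in parentheses is at most $C\tau_n$. Maximizing it over $\varrho$ shows that it is also at most $Cn\delta^2$. Apply (9) at $u\sigma_0$, average over the labels, and use (3). □

### 5.7 Proof of Theorem 2

(a) If $\nu\le\kappa_1$, then $\tau_n\le n^{-\nu}$. If $\nu\le\kappa_2$, then $nK^{-2s/p}\le n^{-\nu}$. Theorem 1(c) gives the first claim. If $4t\ge2s-p$, then $\kappa=\kappa_1\le2t/(2t+p)$, so $K^{-2t/p}\le n^{-\nu}$. If $t=s$, then $K^{-t/p}\le n^{-1/2}+\tau_n$ by (3). Theorem 1(b) gives the other two claims.

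(b) The proof combines random-sign mixtures of the kind used by Robins et al. (2009) with a quantitative form of the Neyman–Pearson argument for efficiency (compare Pfanzagl 1970). In this part, $K\le n$ is an arbitrary $p$th power.

*Construction.* Fix a nonzero smooth function $\zeta$ with $|\zeta|\le1$ and compact support in $(0,1)^p$. For $\omega\in\{-1,1\}^K$, let $\zeta_\omega$ equal $\omega_k$ times the rescaled copy of $\zeta$ on cell $k$. Choose
$$0<r\le K^{-t/p},\qquad 0<\rho\le K^{-s/p},\qquad \tau:=n^{1/2}r\rho\le1,$$
with $r$ and $\rho$ below a small fixed constant. Let $z$ be uniform. Given $z$, let the coordinates of $x$ be independent signs. The first coordinate $x_1$ has mean $r\zeta_\omega(z)$, and the others have mean zero.

Put $\mu_*=\Psi'(0)$ and $\sigma_*^2=\Psi''(0)$. Define $P_{0,\omega}$, $P_{1,\omega}$ and $P_{2,\omega}$ by drawing $y$ from $G_\vartheta$ with, respectively,
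$$\vartheta=0,\qquad \vartheta=\frac{5x_1}{\sigma_*n^{1/2}},\qquad \vartheta=\rho\zeta_\omega(z).$$
The linear predictor is $F^{-1}(\Psi'(\vartheta))$. Under $P_{0,\omega}$ and $P_{2,\omega}$, model (1) holds with $\beta_0=0$. Under $P_{1,\omega}$ it holds with constant $\psi_0$, since every function of a sign is affine.

In all three cases, $\psi_0$ is a smooth function of $\rho\zeta_\omega$ and $h$ is a smooth function of $r\zeta_\omega$. Their derivatives of order $j\ge1$ are $O(\rho K^{j/p})$ and $O(rK^{j/p})$, and their oscillations are $O(\rho)$ and $O(r)$. Thus C5 holds for large $M$. Put $\lambda_*=\lambda(F^{-1}(\mu_*))$. The matrix $A$ is diagonal, $\lambda_0=\lambda_*+O(\rho+n^{-1/2})$, and $\operatorname{Var}(x_1|z)=1-O(r^2)$. All the laws therefore belong to $\mathcal P_1$ for large $M$, and
$$\lambda_*\Omega_{11}=1+O(r^2+\rho+n^{-1/2}).\tag{10}$$
Under $P_{1,\omega}$, a Taylor expansion gives
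$$(n\lambda_*)^{1/2}\beta_{01}=5+O(n^{-1/2}).\tag{11}$$

Let $\mathbb M_j=2^{-K}\sum_\omega P_{j,\omega}^n$, with expectation $E_j$, and put
$$L=\frac1{\sigma_*n^{1/2}}\sum_{i=1}^nx_{i1}(y_i-\mu_*).$$
For every $\omega$, the mean of $L$ under the three laws is $0$, $5+O(n^{-1/2})$, and at least $c\tau$, respectively. Its variance is $1$, $1+O(n^{-1/2})$, and $1+O(\rho)$. For $u$ in a bounded set, the classical Berry–Esseen theorem gives
$$\begin{gathered}\mathbb M_0(L>u)=\Phi(-u)+O(n^{-1/2}),\qquad \mathbb M_1(L>u)=\Phi(5-u)+O(n^{-1/2}),\\ \mathbb M_2(L>u)\ge\Phi(-u)+c\tau-C(\rho+n^{-1/2}).\end{gathered}\tag{12}$$

Write $\mathcal R(u)=\exp(5u-25/2)$. Expanding $\Psi$ shows that $d\mathbb M_1/d\mathbb M_0=\mathcal R(L)\{1+O(n^{-1/2})\}$, uniformly in the data. For any event $\mathcal A$, the function $f=1\{L>u\}-1_{\mathcal A}$ has the sign of $L-u$ wherever both are nonzero. Hence
$$E_0\{|\mathcal R(L)-\mathcal R(u)|\,|f|\}=E_1f-\mathcal R(u)E_0f+O(n^{-1/2}).\tag{13}$$

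*Distance between $\mathbb M_0$ and $\mathbb M_2$.* Let $d_H^2=\int(\sqrt{d\mathbb M_2}-\sqrt{d\mathbb M_0})^2$. We claim that
$$d_H^2\le C\frac{n^2}{K}\rho^2(r^2+\rho^2)=C\frac nK\tau^2\Big(1+\frac{\rho^2}{r^2}\Big).\tag{14}$$
The covariates have the same law under both mixtures. Given the covariates, the signs $\omega_k$ are independent; let $\bar\omega_k$ be their conditional means. Both conditional response laws are thus products over cells, and the squared Hellinger distance is subadditive over these factors.

Suppose cell $k$ contains $n_k$ observations, at which the rescaled bump takes values $\zeta_i$. Its conditional likelihood ratio is
$$\frac{Z(\rho)+Z(-\rho)}2+\bar\omega_k\frac{Z(\rho)-Z(-\rho)}2,\qquad Z(v)=\exp\sum_i\{v\zeta_iy_i-\Psi(v\zeta_i)\}.$$
In the $L_2$ space of the null response law,
$$\langle Z(v),Z(v')\rangle=\exp\sum_i\{\Psi((v+v')\zeta_i)-\Psi(v\zeta_i)-\Psi(v'\zeta_i)\}.$$
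Assume $n_k\rho^2\le1$ and $|v|,|v'|\le\rho$. The exponent is then bounded, its first derivatives are $O(n_k^{1/2})$, and its derivatives of orders two to four are $O(n_k)$. Differentiating the inner product gives $\|Z'(v)\|_2^2\le Cn_k$ and $\|Z''(v)\|_2^2\le Cn_k^2$.

By Taylor's formula, the chi-square distance in this cell is at most $C(n_k^2\rho^4+\bar\omega_k^2n_k\rho^2)$. So is the squared Hellinger distance, for which the bound is trivial when $n_k\rho^2>1$.

Given all the $z_i$, let $\pi_+$ and $\pi_-$ be the mass functions of the $x_{i1}$ in cell $k$ under the two values of $\omega_k$. Then
$$E(\bar\omega_k^2|z_1,\dots,z_n)=\sum\frac{(\pi_+-\pi_-)^2}{2(\pi_++\pi_-)}\le\sum(\sqrt{\pi_+}-\sqrt{\pi_-})^2\le2n_kr^2.$$
Since $En_k^2\le2(n/K)^2$, summing over cells proves (14).

For $|f|\le1$, expand the difference of the two densities in terms of their square roots. The Cauchy–Schwarz inequality gives
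$$E_2f-E_0f\le d_H^2+2d_H(E_0f^2)^{1/2}.\tag{15}$$

*An inequality for every estimator.* Given $\tilde\beta$, put $T=(n\lambda_*)^{1/2}\tilde\beta_1$ and
$$e=\sup_{\mathcal P_1}\Delta_n^+(\tilde\beta,P)+r^2+\rho+n^{-1/2}.$$
For $u\in[2,3]$, let $f_u=1\{L>u\}-1\{T>u\}$. Apply the definition of $\Delta_n^+$ to the upper tail of $T$ under $P_{0,\omega}$ and $P_{2,\omega}$, and to its lower tail under $P_{1,\omega}$. By (10) and (11), the standardized thresholds exceed one. Together with (12), this gives
$$E_0f_u\ge-Ce,\qquad E_1f_u\le Ce,\qquad E_2f_u\ge c\tau-Ce.$$
The left side of (13) is nonnegative, so (13) now implies
$$E_0f_u\le Ce,\qquad E_0\{|\mathcal R(L)-\mathcal R(u)|\,|f_u|\}\le Ce.\tag{16}$$

Let $[v]$ denote $v$ clipped to $[2,3]$, and put $f=\int_2^3f_u\,du=[L]-[T]$. We have $|\mathcal R(L)-\mathcal R(u)|\ge c\,|[L]-u|$, and $|f_u|=1$ for $u$ strictly between $[L]$ and $[T]$. Integrating (16) over $u$ gives $E_0f\le Ce$ and $E_0f^2\le Ce$. Also $E_2f\ge c\tau-Ce$. By (15), $c\tau\le C(e+d_H^2)$. In view of (14),
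$$\sup_{\mathcal P_1}\Delta_n^+(\tilde\beta,P)\ge c\tau-C\left\{\frac nK\tau^2\Big(1+\frac{\rho^2}{r^2}\Big)+r^2+\rho+n^{-1/2}\right\}.\tag{17}$$

*Choice of parameters.* First suppose $0\le\kappa<1/2$. For a small constant $\varepsilon>0$, take
$$K=\lfloor n^{(1-\kappa)/p}\rfloor^p,\qquad \rho=\varepsilon K^{-s/p},\qquad r=\varepsilon^2\min(K^{-t/p},\,n^{-\kappa/2}).$$
The inequalities $\kappa\ge\kappa_1$ and $\kappa\ge\kappa_2$ give
$$n^{1/2}K^{-(s+t)/p}\ge n^{-\kappa},\qquad n^{1/2}K^{-s/p}\ge n^{-\kappa/2}.$$
In at least one of these, the two sides have the same order. Hence $\tau\asymp\varepsilon^3n^{-\kappa}$.

Next, $\kappa<s/(s+p)$. This is immediate for $s\ge p$. For $s<p$, it follows from $\kappa\le(4s-p)/(4s+2p)$. Therefore $K^{-s/p}=o(n^{-\kappa})$, and $\rho/r\le1/\varepsilon$ for large $n$. The right side of (17) is at least
$$\{c\varepsilon^3-C\varepsilon^4-o(1)\}\,n^{-\kappa},$$
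with $c$ and $C$ independent of $\varepsilon$. A sufficiently small $\varepsilon$ proves the claim.

If $\kappa<0$, use the construction for the pair $(p/2-t,\,t)$, whose exponent is zero. Since $p/2-t>s$, it satisfies the constraints for $(s,t)$. □

### 5.8 Proof of Theorem 3

Return to the choice of $K$ in Sect. 2.3. Assume $\tau_n\le1$, as we may, and work on $\mathcal L$. By Lemma 4(iii), $P^*(|Y|>n^{1/8})\le Cn^{-1/2}$. The following expansions hold on the intersection of $\{|Y|\le n^{1/8}\}$ with the event in Lemma 4(iv).

Lemma 4(ii) gives $E^*B_n(\beta_0)=\bar B+O(1/K)$. The second derivatives of $B_n(\beta)$ are bounded by $CKm^2/n=Cm$, and $|\nabla B_n(\beta_0)|\le|Y|$. Since $m/n=1/K\le n^{-1/2}$,
$$B_n(\hat\beta)=\bar B+D+O\{n^{-1/2}(1+|Y|)^2\},\qquad H(\hat\beta)=\bar H+O\{n^{-1/2}(1+|Y|)\}.\tag{18}$$
Moreover, $|D|^2\le n^{-1/2}|Y|^2$. In particular, uniformly over $\mathcal P$,
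$$\hat\Omega=\Omega_K+o_p(1).\tag{19}$$
This proves consistency, because $\Omega_K\to\Omega$ for fixed $P$.

Given the labels, rescale $a$ so that $a^{\mathsf T}\bar\Omega a=1$, and put $\bar a=\bar H^{-1}a$. By (18),
$$(a^{\mathsf T}\hat\Omega a)^{1/2}=1+\tfrac12\bar a^{\mathsf T}D\bar a+O\{n^{-1/2}(1+|Y|)^2\}.$$
The event in the theorem is $\{T\le u\}$, where
$$T=n^{1/2}a^{\mathsf T}(\hat\beta-\beta_0)-u\{(a^{\mathsf T}\hat\Omega a)^{1/2}-1\}.$$
With $Z_k=\bar a^{\mathsf T}U_k$, define
$$W=n^{-1/2}\sum_k\Big\{Z_k-E^*Z_k-\frac{u}{2n^{1/2}}(Z_k^2-E^*Z_k^2)\Big\}.$$
Lemma 4 gives $|T-W|\le C_u(n^{-1/2}+\tau_n)(1+|Y|)^2$.

The quadratic term in each summand is centered and has $L_4$-norm $O(mn^{-1/2})=O(1)$. It can therefore be included in the remainder $R_k$ of Lemma 3. By Lemma 2, the third central moment of $Z_k$ is $O(m)$. Since $|E^*Z_k|\le C$, the conditional covariance of $Z_k$ and $Z_k^2$ is also $O(m)$. Hence
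$$\operatorname{Var}^*W=1+O(Kmn^{-3/2})+O(Km^2n^{-2})=1+O(n^{-1/2}).$$
Apply Lemma 3 with $e=C_u(n^{-1/2}+\tau_n)$, and average over the labels. □

### 5.9 Proof of Theorem 4

(a) In the first case $\tau_n\le n^{-1/2}$. In the second, $\tau_n\le n^{1/2-(s+t)/p+\nu}\to0$. Theorem 3 gives the coverage bounds.

By (9) and (19), the Wald bound $\underline\beta$ satisfies
$$\frac{n^{1/2}(\underline\beta-\beta_{01})}{(\Omega_K)_{11}^{1/2}}\to N(-u_\alpha,1)$$
in distribution, uniformly over $\mathcal P$. Efficiency follows because $\Omega_K\preceq\Omega$ on $\mathcal P_0$.

(b) Use the mixtures of Sect. 5.7 with
$$K=\lfloor n^{1/p}\rfloor^p,\qquad \rho=\varepsilon K^{-s/p},\qquad r=\varepsilon K^{-t/p}.$$
Then $\tau\asymp\varepsilon^2n^{1/2-(s+t)/p}\to0$, and (14) gives $d_H\le C\tau$. Since $s+t<p$ and $t<p/2$, we also have $\rho+n^{-1/2}=o(\tau)$. The constants below do not depend on $\varepsilon$.

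Let $e_n$ be the coverage error of an efficient bound $\underline\beta$. It suffices to consider those $n$ for which $e_n\le\tau$. Put $f=1\{L>u_\alpha\}-1\{\underline\beta>0\}$. Under $\mathbb M_0$ and $\mathbb M_2$, the probability of $\{\underline\beta>0\}$ is within $e_n$ of $\alpha$. By (12),
$$E_0f=o(1),\qquad E_2f-E_0f\ge c\tau-2e_n-o(\tau).$$
Efficiency, (10) and (11) give $\mathbb M_1(\underline\beta>0)\ge\Phi(5-u_\alpha)-C\varepsilon^2$ for large $n$. Hence (12) and (13) imply
$$E_0\{|\mathcal R(L)-\mathcal R(u_\alpha)|\,|f|\}\le C\varepsilon^2.$$
The first factor is at least $c\varepsilon$ outside the event $\{|L-u_\alpha|<\varepsilon\}$, whose $\mathbb M_0$-probability is at most $C\varepsilon$. Thus $E_0f^2\le C\varepsilon$. By (15),
$$c\tau-2e_n-o(\tau)\le C\tau^2+C\varepsilon^{1/2}\tau.$$
For a sufficiently small fixed $\varepsilon$, this gives $e_n\ge c\tau/4$ for all large $n$. □
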